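# The Pointwise Cost of Misspecification in Multidimensional Convex Regression

Claude

*Autonomous unpublished manuscript*

When a convex function is fitted to data whose regression function is not convex, the natural target is the $L^2$ projection of the regression function onto the convex functions. Lim and Glynn (2012) proved that a bounded least-squares estimator converges to this projection uniformly on compact sets. This paper determines how fast any estimator can do so. For a uniform design on a cube in dimension $d\ge2$, with responses and fitted functions in $[0,1]$ and no smoothness assumption on the regression function, the minimax error at each interior point is
$$n^{-4/((d+2)(d+4))}\quad(d\le4),\qquad n^{-2/(d(d+2))}\quad(d\ge5),$$
up to logarithmic factors. Least squares attains these rates. The correctly specified model allows the rate $n^{-1/(d+2)}$, so misspecification has a polynomial cost in every dimension $d\ge2$. The proof constructs regression functions whose projection concentrates the effect of a small, distant perturbation at one point.

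*Subject classifications:* nonparametric regression; multidimensional convex functions; model misspecification; minimax lower bounds.

## 1. Introduction

We study the accuracy that can be achieved in convex regression when the convexity assumption is false. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations with
$$Y_i=f_*(X_i)+\nu_i,\qquad \mathbb E[\nu_i\mid X_i]=0,$$
where $X_i\in\mathbb R^d$. Let $\hat g_n$ minimize the sum of squared residuals over the convex functions $g$ with $0\le g\le k$, for a given envelope $k$. Theorem 2 of Lim and Glynn (2012) states that $\hat g_n$ converges almost surely, uniformly on compact sets, to the $L^2$ projection $g_*$ of $f_*$ onto that class. This treatment of nonconvex $f_*$ distinguishes their work from the concurrent consistency theory of Seijo and Sen (2011).

Their proof first controls a global mean squared error, and then uses the local Lipschitz property of convex functions to deduce uniform convergence. In quantitative form, the second step turns a mean squared error $\epsilon$ into a pointwise error $\epsilon^{1/(d+2)}$. This looks wasteful, because it allows the error of the whole fit to collect in one small spike. Indeed, when $f_*$ is convex, a local average has pointwise error $O(n^{-1/(d+2)})$, which is much smaller than the bound this argument gives.

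Our main result (Theorem 1) shows that, under misspecification and for $d\ge2$, the argument loses only a logarithm. For a uniform design on a cube and bounded responses, no estimator of the single number $g_*(x_0)$ can improve on it by more than that in the worst case. Ignoring logarithms, accuracy $t$ requires
$$t^{-(d+2)\max\{(d+4)/4,\;d/2\}}$$
observations, whereas $t^{-(d+2)}$ suffice when $f_*$ is convex. The exponents are 6 and 4 when $d=2$, and 60 and 12 when $d=10$.

The result relates to earlier work as follows.

1. Upper bounds for misspecified convex regression in quadratic loss were obtained by Guntuboyina and Sen (2015) in one dimension and by Lim (2020) in several. Fang and Guntuboyina (2019) showed that misspecification can reduce the low-noise risk of constrained least squares. We know of no earlier lower bound showing that it makes pointwise estimation of the convex projection polynomially harder.

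2. Rakhlin et al. (2017) showed that misspecification can worsen the minimax rate for excess quadratic risk when the entropy exponent of the class exceeds 2. For convex functions this means $d>4$. The pointwise gap found here is already present for $d=2$ and $d=3$, where misspecification does not change the quadratic rate.

3. Kur et al. (2024) proved that convex least squares is suboptimal in the correctly specified model when $d\ge5$. Wang (2026) found its exact worst-case quadratic risk, including on interior sets. Those lower bounds concern one estimator, while ours applies to all estimators of $g_*(x_0)$. We borrow from Kur et al. the idea that fine oscillations in the data push a piecewise affine fit to acquire curvature.

4. Peng (2026) derived uniform error bounds for several least-squares estimators by perturbing the fit locally. Misspecification enters those bounds through approximation and bias terms. Our obstruction is nonlocal: the lower bound persists when $f_*$ is known exactly on a fixed neighborhood of $x_0$.

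5. The statistical part of the proof uses priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011), with a reweighting device from Wu and Yang (2016). The geometric part rests on the rigidity of three affine pieces that meet, which also underlies the extremal convex functions of Johansen (1974) and Bronshtein (1978). Oswald (2008) found a related sup-norm instability for $L^2$ projections onto linear splines. The new ingredient here is a quantitative rigidity estimate that carries a displacement across many scales and amplifies it (Proposition 1).

Section 2 states the results, and §3 proves them. Section 4 extends the lower bound to designs with support $\mathbb R^d$ and to other shape constraints.

## 2. The Main Results

Write $\|x\|=\max_i|x_i|$ and $\Omega=[-1,1]^d$. We consider the following model.

**A1.** The pairs $(X_i,Y_i)$ are independent and identically distributed, and $X_i$ is uniform on $\Omega$.

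**A2.** $0\le Y_i\le1$.

Let $\mathscr C$ be the set of convex functions from $\Omega$ to $[0,1]$, and let $\Pi$ be the $L^2(\Omega)$ projection onto $\mathscr C$. Put $f_*(x)=\mathbb E[Y_1\mid X_1=x]$ and $g_*=\Pi f_*$. The value of $g_*$ at each interior point is uniquely determined.

Let $\hat g_n$ be any measurable minimizer of $\sum_i(Y_i-g(X_i))^2$ over $\mathscr C$. The bounded estimator of Lim and Glynn, with unit weight and envelope $k=1$ on $\Omega$, is one such minimizer. Finally, set
$$\epsilon_n=n^{-\min\{4/(d+4),\;2/d\}}.$$

**THEOREM 1.** *Let $d\ge2$, $\|x_0\|<1$ and $0<\Delta\le1/4$. Assume* A1*, and let $Y_i$ given $X_i$ be Bernoulli with mean $f_*(X_i)$, so that* A2 *holds. There is a constant $c>0$ such that, for every sufficiently large $n$, some finite family $\mathscr F_n$ of regression functions satisfies*
$$\inf_{T_n}\ \max_{f_*\in\mathscr F_n}\mathbb E\,|T_n-g_*(x_0)|\ \ge\ c\left(\frac{\epsilon_n}{\log n}\right)^{1/(d+2)},$$
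*where the infimum is over all estimators. The members of $\mathscr F_n$ satisfy $|f_*-1/2|\le\Delta$ and coincide on $\{x:\|x-x_0\|\le(1-\|x_0\|)/8\}$. The same bound holds with independent standard Gaussian noise in place of Bernoulli responses.*

The matching upper bound follows from standard empirical process arguments (compare Birgé and Massart 1993 and Lim 2020). We include it to show that the exponent in Theorem 1 is exact.

**THEOREM 2.** *Assume* A1–A2*, and let $0<\rho<1$. There is a constant $C$, depending only on $d$ and $\rho$, such that for $n\ge2$,*
$$\mathbb E\sup_{\|x\|\le\rho}|\hat g_n(x)-g_*(x)|\le C\epsilon_n^{1/(d+2)},$$
*with $\epsilon_n$ replaced by $\epsilon_n\log n$ when $d=4$.*

Thus, for $d\ge2$, least squares is minimax optimal under A1–A2 up to a logarithmic factor, both at each interior point and uniformly on interior cubes. We do not determine the exact logarithmic factor. The family $\mathscr F_n$ depends on $n$ and consists of nonsmooth functions, so faster rates remain possible at a particular $f_*$ or under smoothness assumptions.

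The construction also has a deterministic consequence. The map $\Pi$ is nonexpansive in $L^2$, but it is only Hölder continuous at a point, even under uniformly small perturbations.

**THEOREM 3.** *Let $d\ge2$ and $\|x_0\|<1$. There are constants $c,C>0$ such that, for all small $t>0$,*
$$ct^{2/(d+2)}\le\sup|\Pi f(x_0)-\Pi f'(x_0)|\le Ct^{2/(d+2)},$$
*where the supremum is over measurable $f,f':\Omega\to[0,1]$ with $\sup|f-f'|\le t$. The lower bound holds even if $f$ and $f'$ must agree on the neighborhood of $x_0$ given in Theorem 1.*

## 3. Proofs of Theorems 1–3

We prove Theorem 1 in eight steps. The idea is to start from a piecewise affine convex function and add a nonconvex term that penalizes bending within certain cells. These cells then act like the plates of a hinged mechanism. A displacement of size $\ell^2$ throughout a distant region forces a displacement of size $\delta\asymp\ell^{4/(d+2)}$ near the origin. We drive the mechanism by an oscillation whose average magnitude the data cannot reveal.

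Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on the mesh parameters. In Steps 1–4 they depend only on $d$. Integrals are with respect to Lebesgue measure.

**Step 1.** *Build a graded triangulation and two nearby convex functions.*

Let $\ell$ be a small power of 2, and let $\delta$ be the largest power of 2 with $\delta^{d+2}\le\ell^4$. Then $\delta\ge\ell$. Partition $[-4,4]$ at the nodes
$$0,\ \delta,\ 2\delta,\ 4\delta,\ldots,1,\ \tfrac32,\ \tfrac74,\ldots,2-\ell,\ 2,\ 2+\ell,\ 2+2\ell,\ldots,4$$
and their negatives. Number the nodes increasingly as $t_k$, with $t_0=0$. Adjacent intervals have lengths within a factor 2 of each other. Products of these intervals divide $W=[-4,4]^d$ into *boxes*.

In each box, take affine coordinates $z\in[0,1]^d$, with $z_i=0$ at the even-numbered node and $z_i=1$ at the odd-numbered node. Divide the box into $d!$ simplices according to the order of the $z_i$. This gives a face-to-face triangulation of $W$. For a vertex $p$, let $\lambda_p$ be the continuous piecewise affine function equal to 1 at $p$ and 0 at all other vertices. Let $\iota(p)$ be the number of coordinates of $p$ that are odd-numbered nodes. Define
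$$a(\rho)=\max\Big\{\ell^2,\ \delta\Big(\frac{\delta}{\max(\rho,\delta)}\Big)^{3d/4}\Big\},\qquad a_p=a(\|p\|).$$
Within a box, the weights $a_p$ have bounded ratios. Put
$$\mu=\max_{p\notin\partial W}a_p\lambda_p,\qquad v=-\sum_pK^{\iota(p)}a_p\lambda_p,\qquad \kappa_k=\frac{a(|t_k|)}{t_{k+1}-t_k},$$
$$g_0(x)=v(x)+K'\sum_{i=1}^d\ \sum_{k:\,|t_k|<4}\kappa_k|x_i-t_k|.$$

We claim that $g_0$ and $g_0+\mu$ are convex on $W$ if first $K$ and then $K'$ are chosen large enough, depending only on $d$. Both functions are convex on each simplex, so it suffices to check the jumps of their derivatives across facets.

Two adjacent simplices in one box have vertices $p_0,\ldots,p_d$, with $\iota(p_k)=k$, and differ by the replacement of one $p_k$, $0<k<d$, by $p_k'$. Their common facet lies in some hyperplane $\{z_i=z_j\}$. As $z_i$ increases through it, $\partial v/\partial z_i$ jumps by
$$v(p_k)+v(p_k')-v(p_{k-1})-v(p_{k+1})\ \ge\ K^k\big(Ka_{p_{k+1}}-a_{p_k}-a_{p_k'}\big).$$
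For large $K$, this exceeds twice the largest weight in the box, which bounds the jump of $\partial\mu/\partial z_i$.

Across $\{x_i=t_k\}$, the $x_i$-derivatives of $v$ and $\mu$ jump by $O(\kappa_k)$, because $a_p\le Ca(|t_k|)$ in the adjoining boxes. A large $K'$ compensates for these jumps, and the claim follows.

The sum of the $\kappa_k$ is bounded. The nodes in $(-1,1)$ contribute geometric series, and each of the other $O(1/\ell)$ nodes contributes $O(\ell)$. Hence $g_0$ and $\mu$ are bounded and Lipschitz, uniformly in $\ell$. Because $3d/2>d$,
$$\int_W\mu^2\le C(\ell^4+\delta^{d+2})\le C\ell^4. \tag{1}$$

**Step 2.** *Penalize bending within cells.*

Call a simplex *fine* if it lies in $[2,3]^d$. All its weights equal $\ell^2$. Let $\vartheta=2/(2d+1)$, so that $1/(d+1)<\vartheta<1/d$. For each simplex $T\subset[0,3]^d$ and each vertex $p$ of $T$, define the *cell*
$$T_p=\{x\in T:a_p\lambda_p(x)=\mu(x)\},$$
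with the additional restriction $\lambda_p(x)\ge\vartheta$ when $T$ is fine. The restriction leaves a hole around the barycenter of each fine simplex. The cells are convex and have disjoint interiors, and $g_0$ and $\mu$ are affine on each cell.

Let $x_S$ be the centroid of a cell $S$, and set
$$r=\sum_S\big(2^d\,\mathbf 1_{(S+x_S)/2}-\mathbf 1_S\big).$$
Then $|r|\le2^d$. For a convex function $g$ on $W$, choose an affine function $\gamma_S\le g$ with $\gamma_S(x_S)=g(x_S)$, and put
$$J(g)=\sum_S\int_S(g-\gamma_S).$$
Convexity gives $(g-\gamma_S)((x+x_S)/2)\le(g-\gamma_S)(x)/2$. Each summand of $r$ is orthogonal to affine functions. Therefore
$$-2\int rg\ \ge\ J(g)\ \ge\ 0, \tag{2}$$
and $\int rg=0$ whenever $g$ is affine on every cell.

**Step 3.** *Show that bending in the holes forces a displacement near the origin.*

Let $T$ be fine, with barycenter $x_T$. Fix $\vartheta'\in(1/(d+1),\vartheta)$ and $0<c_1<(\vartheta-\vartheta')/d$. Using the Euclidean norm, set
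$$q_T(x)=\vartheta'\ell^2+c_1|x-x_T|^2.$$
Then $q_T<\mu$ on the cells of $T$ and near $\partial T$, while $q_T(x_T)>\mu(x_T)$.

By symmetry in barycentric coordinates, the centroids of the cells of $T$ span a copy of $T$ shrunk about $x_T$ by a fixed positive factor. We can therefore choose $c_2>0$ so that the cube $H_T$ with center $x_T$ and side $2c_2\ell$ lies both in their convex hull and in $\{q_T>\mu\}$. Fix one cell $S$ of $T$, and put $\omega_T(g)=\sup_{H_T}(g-\gamma_S)$.

The boxes in $[2,3]^d$ form $\ell^{1-d}$ *rows* parallel to the first axis. With $Q_0=[0,\delta]^d$, define
$$M(g)=\ell^{d-1}\sum_{\text{rows}}\ \max_{T\text{ in the row}}\omega_T(g),\qquad I(g)=\delta^{-d}\int_{Q_0}|g-g_0|.$$

**PROPOSITION 1.** *Let $U\ge1$ and $0<V\le1$. If $g$ is convex on $W$, $\int_W(g-g_0)^2\le U^2\ell^4$ and $J(g)\le V\ell^4$, then*
$$M(g)\le C_1\ell^2\big(I(g)/\delta+\sqrt{UV}\big),$$
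*where $C_1$ depends only on $d$.*

PROOF. Join $Q_*=[1,3/2]^d$ to $Q_0$ by a chain of boxes that visits the diagonal cubes in order, changing one coordinate interval at a time. The chain has $O(\log(1/\delta))$ members. A *link* is a pair of boxes $Q,Q'$ with a common facet that either are consecutive in this chain or both lie in $[1,3]^d$.

*One link.* Fix a link, and rescale the axes so that $Q$ is a unit cube. Let $a$ be the largest weight in $Q\cup Q'$. In the rescaled coordinates, put
$$u=\int_{Q\cup Q'}|g-g_0|,\qquad j=\sum_{S\subset Q\cup Q'}\int_S(g-\gamma_S),\qquad \sigma=j+\sqrt{j(a+u)}.$$
Consider two kinds of pairs $S,S'$ of cells in the link:

(i) $T_p$ and $T_q$, in the same simplex;

(ii) $T_p$ and $T'_p$, where $T$ and $T'$ share a facet containing $p$.

In both cases there is a ball of radius $c$, centered on the separating hyperplane, with one half in $S$ and the other in $S'$. For (i), take as center the point of $T$ at which $a_p\lambda_p=a_q\lambda_q=4d\,a_w\lambda_w$ for all other vertices $w$ of $T$. For (ii), take the point of the facet at which $a_p\lambda_p=4d\,a_w\lambda_w$ for all its other vertices $w$. In a fine simplex these points have $\lambda_p>4/9>\vartheta$, so they stay away from the hole.

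Each cell thus contains a ball of fixed radius. The affine function $\gamma_S-g_0|_S$ has $L^1(S)$ norm at most $u+j$, so its coefficients are $O(u+j)$. The gradient of $g_0$ varies by $O(a)$ on the link, because the node $t_k$ separating $Q$ from $Q'$ satisfies $a(t_k)\le Ca$. Hence $G=\gamma_{S'}-\gamma_S$ satisfies
$$|\nabla G|\le C(a+u+j).$$

Since $\gamma_S$ and $\gamma_{S'}$ both lie below $g$, we have $\int_SG^+\le j$ and $\int_{S'}G^-\le j$. Suppose that $G(x)=t>0$ at a point $x$ of the hyperplane within $c/2$ of the center. Then $G\ge t$ on half of the disc of radius $c/4$ about $x$ in the hyperplane. Moreover, $G\ge t/2$ on the cylinder in $S$ over this half-disc with height $\min\{c/4,\,t/(2|\nabla G|)\}$. It follows that
$$t\le C\big(j+\sqrt{j|\nabla G|}\big)\le C\sigma.$$
Negative values are treated in the same way, using $S'$. Because $G$ is affine,
$$|\gamma_{S'}-\gamma_S|\le C\sigma\quad\text{on the separating hyperplane within }Q\cup Q'. \tag{3}$$

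For distinct vertices $p,q$ of $T$, write $G_{pq}=\gamma_{T_p}-\gamma_{T_q}$ and
$$s(T,p,q)=\frac{G_{pq}(p)-G_{pq}(q)}{a_p+a_q}.$$
This number is symmetric in $p$ and $q$ and does not depend on the link. Applying (3) to a pair of kind (i) gives
$$G_{pq}=s(T,p,q)\,(a_p\lambda_p-a_q\lambda_q)+O(\sigma)\quad\text{on }T. \tag{4}$$
Evaluate the identity $G_{pq}+G_{qw}=G_{pw}$ at $p$. By (4), $|s(T,p,q)-s(T,p,w)|\le C\sigma/a$.

If $T$ and $T'$ share a facet, that facet has two distinct vertices $p,q$, because $d\ge2$. Applying (3) to the corresponding two pairs of kind (ii) gives $|s(T,p,q)-s(T',p,q)|\le C\sigma/a$.

Fix one triple $(T,p,q)$ in each box $Q$, and call its value $s_Q$. A link contains $2\,d!$ simplices, connected through facets. Hence every $s(T,p,q)$ in the link is within $C\sigma/a$ of $s_Q$. In particular,
$$|s_Q-s_{Q'}|\le C\sigma/a. \tag{5}$$
If $T$ is a fine simplex in the link, the convex function $g-\gamma_{T_p}$ is bounded on $H_T$ by its largest value at the cell centroids. At the centroid of $T_q$ it equals $G_{qp}$. So (4) yields
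$$\omega_T(g)\le C(\ell^2|s_Q|+\sigma). \tag{6}$$

*From $Q_0$ to $Q_*$.* The function $g_0$ is affine on each simplex of $Q_0$. The coefficient bound for $\gamma_S-g_0|_S$, applied in $Q_0$ alone, gives
$$|s_{Q_0}|\le C\big(I(g)+\delta^{-d}J(g)\big)/\delta\le C\big(I(g)/\delta+V\delta\big).$$
Consider a link of the chain whose sides have order $\rho\in[\delta,1]$, and put $b=\delta(\delta/\rho)^{d/2}$. The hypotheses and the definition of the weights give
$$u\le CUb,\qquad j\le CVb^2,\qquad c\,\delta^{-1/2}b^{3/2}\le a\le Cb.$$
Thus $\sigma/a\le C\sqrt{UV\delta}$. Summing (5) along the chain, we obtain
$$|s_{Q_*}|\le C\big(I(g)/\delta+\sqrt{UV}\big). \tag{7}$$

*From $Q_*$ to the rows.* To each row assign the following path of links. Start at the end of the row where $x_1=3$, and lower the first coordinate interval one step at a time to $[1,3/2]$. Then do the same for the second coordinate, and so on. The path covers the row, stays in $[1,3]^d$, where $a=\ell^2$, and ends at $Q_*$. By (5) and (6),
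$$\max_{T\text{ in the row}}\omega_T(g)\le C\ell^2|s_{Q_*}|+C\sum_{\text{path}}\sigma.$$

A link in direction $i$ is used by at most a fraction $\ell^{d-i}$ of the paths. If it is used at all, its boxes have volume $|Q|\ge c\ell^{d-i+1}$ in the original coordinates. Each box belongs to at most $2d$ links. By the Cauchy–Schwarz inequality, the average of the path sums is therefore at most
$$\frac C\ell\sum_{\text{links in }[1,3]^d}|Q|\,\sigma\ \le\ \frac C\ell\left(J(g)+\sqrt{J(g)\Big(\ell^2+\int_W|g-g_0|\Big)}\right)\ \le\ C\sqrt{UV}\,\ell^2.$$
Together with (7), this proves the proposition. □

**Step 4.** *Add a perturbation that rewards bending in the holes.*

Let $m\ge1$ be an integer. Let $H_T'$ be the cube concentric with $H_T$ and of half its side. Divide each $H'_T$ into $m^d$ *small cubes* of side $h=c_2\ell/m$.

Fix a nonzero smooth function $\chi$ supported inside the unit cube, scaled so that $\psi=\partial_1^3\chi$ satisfies $|\psi|\le1$. Then $\psi$ is orthogonal to polynomials of degree at most 2. Let $\psi_k$ be $\psi$ transported to the $k$th small cube by translating and dilating its argument. Given coefficients $\theta_k$ and a constant $\Gamma$, define
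$$e=\alpha\sum_k\theta_k\psi_k,\qquad\alpha=\Gamma\ell^2m^2.$$

Let $g_1=g_0+\mu$ outside the fine simplices. On a fine simplex $T$, let
$$g_1=g_0+\max(\mu,q_T)+ch^2\sum_k\operatorname{sign}(\theta_k)\psi_k.$$
If $c$ is small, the Hessian of the last term is dominated by that of $q_T$. Hence $g_1$ is convex. It equals $g_0+\mu$ on every cell, and it equals $g_0$ on $\partial W$.

Extend $g_0$ and $g_1$ to $\mathbb R^d$ by $g_i(x)=\inf_{y\in W}\{g_i(y)+C\|x-y\|_1\}$, where $C$ is a common Lipschitz constant. The infimum is attained at the point of $W$ nearest to $x$. So the extensions are convex and agree outside $W$. If $\bar\theta$ is the average of the $|\theta_k|$, then (1) and orthogonality give
$$\int(g_1-g_0)^2\le C\ell^4,\qquad\int rg_0=\int rg_1=\int eg_0=0,\qquad\int eg_1=c\,\Gamma\bar\theta\,\ell^4. \tag{8}$$

To bound the reward available to other convex functions, set
$$\xi_T=m^2\ell^{-d}\sup_\varphi\int_{H_T}\varphi\sum_k\theta_k\psi_k,\qquad\xi=\max_{\text{rows}}\ \ell\sum_{T\text{ in the row}}\xi_T,$$
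where $\varphi$ ranges over convex functions from $H_T$ to $[0,1]$. Subtracting $\gamma_S$ from $g$ in each hole shows that, for every convex $g$,
$$\int eg\ \le\ \Gamma\ell^{d+2}\sum_T\xi_T\,\omega_T(g)\ \le\ \Gamma\ell^2\,\xi\,M(g). \tag{9}$$

**Step 5.** *Determine how the projection responds.*

Let $D\supset W$ be a cube, and let $B$ bound $|g_0|$ and $|g_1|$ on $D$. Let $g_D$ be the $L^2(D)$ projection of $g_0+Rr+e$ onto the convex functions with $|g|\le B$. Equivalently, $g_D$ minimizes
$$\Phi_D(g)=\mathcal E(g)-2\int eg,\qquad\text{where}\quad\mathcal E(g)=\int_D(g-g_0)^2-2R\int rg.$$

**PROPOSITION 2.** *Given $C_2\ge1$, there are positive constants $\Gamma,U,R,c_3$ and $\eta\le1$, depending only on $d$ and $C_2$, with the following properties.*

(a) *If $\xi\le C_2$, then $\int_D(g_D-g_0)^2\le U^2\ell^4$ and $-U^2\ell^4\le\Phi_D(g_D)\le0$.*

(b) *If $\xi\le C_2$ and $\bar\theta\ge1/5$, then $I(g_D)\ge c_3\delta$.*

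(c) *If $\xi\le\eta$, then $I(g_D)\le c_3\delta/2$.*

PROOF. Using (8), choose $\Gamma$ so that $\Phi_D(g_1)\le-2\ell^4$ whenever $\bar\theta\ge1/5$.

Suppose that $U\ge1$, $R\ge U^3$, and $g$ is convex with $\mathcal E(g)\le U^2\ell^4$. By (2), Proposition 1 applies with $V=U^2/R$. The Cauchy–Schwarz inequality gives $I(g)\le CU\delta$. Hence (9) implies
$$2\int eg\le C_3\Gamma\xi U\ell^4, \tag{10}$$
where $C_3\ge1$ depends only on $d$. Fix $U>\max(1,C_2C_3\Gamma)$.

Let $\xi\le C_2$. The functional $\Phi_D$ is convex, and $\Phi_D(g_D)\le\Phi_D(g_0)=0$. If $\mathcal E(g_D)>U^2\ell^4$, then some $g$ on the segment from $g_0$ to $g_D$ has $\mathcal E(g)=U^2\ell^4$ and $\Phi_D(g)\le0$. This contradicts (10). So $\mathcal E(g_D)\le U^2\ell^4$, and (10) applies to $g_D$. This proves (a).

In case (b), $\Phi_D(g_D)\le-2\ell^4$, so $\int eg_D\ge\ell^4$. By (9), $M(g_D)\ge\ell^2/(\Gamma C_2)$. Choose $R\ge U^3$ so large that $C_1\sqrt{U^3/R}\le1/(2\Gamma C_2)$. Proposition 1 then gives (b) with $c_3=1/(2\Gamma C_1C_2)$.

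In case (c), (10) gives $\int_D(g_D-g_0)^2\le2\int eg_D\le C_3\Gamma\eta U\ell^4$. Thus $I(g_D)\le C\sqrt\eta\,\delta$, and it remains to take $\eta$ small. □

**Step 6.** *Realize cases* (b) *and* (c) *by priors with matching moments.*

Let $\Lambda\ge2$, and let $L\ge1$ be an integer. We first construct symmetric, finitely supported laws $\pi_0,\pi_1$ on $[-2\Lambda L,2\Lambda L]$ whose first $L$ moments agree and which satisfy
$$\mathbb E_0\theta^2=\mathbb E_1\theta^2=1,\qquad\mathbb E_0|\theta|\le1/\Lambda,\qquad\mathbb E_1|\theta|\ge1/4. \tag{11}$$

Let $y_0,\ldots,y_L$ be the Chebyshev extremal points of $[\Lambda^2,\Lambda^2(1+L^2)]$. Lagrange interpolation gives $P(1)=\sum_kw_kP(y_k)$ for polynomials $P$ of degree at most $L$. The $w_k$ alternate in sign. Therefore $\sum|w_k|$ is the value of the $L$th Chebyshev polynomial at a point of $[1,1+2/L^2]$, and is at most $\cosh2<4$.

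The measures $\sum w_k^+\delta_{y_k}$ and $\delta_1+\sum w_k^-\delta_{y_k}$, where $\delta_y$ is a unit point mass, have the same total mass. This mass lies in $[1,4]$. Normalize them to probability measures $\tilde\pi_0$ and $\tilde\pi_1$. For each atom $y$ of $\tilde\pi_i$, let $\pi_i$ put mass $\tilde\pi_i\{y\}/(2y)$ at each of $\pm\sqrt y$. Put the remaining mass at zero. The stated properties follow directly.

Now take $L=\lceil\log n\rceil$. For a small constant $c_0$, to be fixed in Step 8, choose the mesh as follows.

- If $d\le4$, take $m=1$, and let $\ell$ be the largest power of 2 below $c_0(n\log n)^{-1/(d+4)}$.
- If $d\ge5$, put $h_0=(\log n/n)^{1/d}$. Let $\ell$ be the largest power of 2 below $c_0(h_0^2/\log n)^{1/4}$, and take $m=\lfloor c_2\ell/h_0\rfloor$. Then $m\to\infty$, and $h_0\le h\le2h_0$ for large $n$.

In both cases, for large $n$,
$$nh^d\ge\log n,\qquad\delta\ge c\,(\epsilon_n/\log n)^{1/(d+2)}. \tag{12}$$

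Under $\mathbb P_i$, let the $\theta_k$ be independent with law $\pi_i$. We claim that
$$\mathbb E_1\xi_T\le C,\qquad\mathbb E_0\xi_T\le C\Lambda^{-1/8},\qquad0\le\xi_T\le C\max_k|\theta_k|, \tag{13}$$
with $C$ depending only on $d$.

A convex function $\varphi:H_T\to[0,1]$ is $C/\ell$-Lipschitz on $H_T'$. So the positive measure $\partial_1^2\varphi$ has mass at most $C\ell^{d-2}$ in the interior of $H_T'$. Two integrations by parts give $\sum_k|\int_{H_T}\varphi\psi_k|\le Ch^2\ell^{d-2}$. This proves the last bound in (13). When $m=1$, only one coefficient enters $\xi_T$, and the other two bounds follow from (11).

Suppose that $d\ge5$. Uniformly bounded, uniformly Lipschitz convex functions on a unit cube have sup-norm $t$-entropy $O(t^{-d/2})$ (Bronshtein 1976). This applies to the rescaled restrictions of $\varphi$ to $H_T'$. Each map $\varphi\mapsto h^{-d}\int\varphi\psi_k$ is 1-Lipschitz in the sup norm. Condition on the $|\theta_k|$, and apply Dudley's chaining bound to their independent signs, stopping at precision $t\le1$. Since $\mathbb E_i\theta^2=1$,
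$$\mathbb E_i\xi_T\le Cm^2\big(t\,\mathbb E_i|\theta|+m^{-d/2}t^{1-d/4}\big).$$
Taking $t=m^{-2}$ for $i=1$ and $t=\sqrt\Lambda\,m^{-2}$ for $i=0$ proves (13) for large $n$.

Each row contains $d!/\ell$ independent variables $\xi_T\in[0,C\Lambda L]$. Fix $\Lambda$ and a positive tolerance. By Hoeffding's inequality, the probability that some row sum $\ell\sum\xi_T$ exceeds its mean by that tolerance is at most $\ell^{1-d}\exp(-c/(\ell L^2))$, which tends to zero. Also, $\mathbb P_1(\bar\theta\ge1/5)\to1$ by Chebyshev's inequality.

We may therefore fix $C_2$ depending only on $d$, then take the constants of Proposition 2, and then take $\Lambda$ large, so that
$$\mathbb P_1(\xi\le C_2,\ \bar\theta\ge1/5)\to1,\qquad\mathbb P_0(\xi\le\eta)\to1. \tag{14}$$

**Step 7.** *Place the displacement at the prescribed point.*

Proposition 2 detects a displacement somewhere in $Q_0$. Translating that location to $x_0$ moves the boundary of the domain, so we must check that the projection changes little.

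We use an elementary inequality. If $\varphi$ has bounded sup norm and Lipschitz constant on a fixed cube, then on that cube
$$\sup|\varphi|^{d+2}\le C\int\varphi^2. \tag{15}$$
Indeed, $|\varphi|$ exceeds half its maximum on a set of volume at least $c\sup|\varphi|^d$. Recall also that convex functions with bounded $L^2(W)$ norm are uniformly bounded and Lipschitz on $[-1,1]^d$.

Put $\rho_0=1-\|x_0\|$, and let $D_\tau=(\tau/\rho_0)(\Omega-x_0)$ for $4\le\tau\le8$. These cubes increase with $\tau$ and contain $W$. Fix a constant $\beta>0$, independent of $n$ and $\theta$, such that
$$\beta\sup_{D_8}\big(|g_0|+|g_1|+R|r|+1\big)\le\Delta,$$
and take $B=1/(2\beta)$.

Let $\Phi^*(\tau)$ be the minimum of $\Phi_{D_\tau}$. Restriction to a smaller cube preserves feasibility and does not increase the objective. So $\Phi^*$ is nondecreasing. On the event $E=\{\xi\le C_2\}$, it takes values in $[-U^2\ell^4,0]$. Divide $[4,8]$ into intervals of length $2\delta$. For one of them, say $[\tau,\tau+2\delta]$,
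$$(\mathbb E_0+\mathbb E_1)\big[(\Phi^*(\tau+2\delta)-\Phi^*(\tau))\mathbf 1_E\big]\le C\delta\ell^4.$$

Write $g^-=g_{D_\tau}$. For any $y\in Q_0$, the cube $D=D_{\tau+\delta}+y$ lies between $D_\tau$ and $D_{\tau+2\delta}$. The projection inequality gives
$$\int_W(g_D-g^-)^2\le\Phi_{D_\tau}(g_D)-\Phi^*(\tau)\le\Phi^*(\tau+2\delta)-\Phi^*(\tau).$$
By (15) and Jensen's inequality,
$$\mathbb E_i\big[|g_D(y)-g^-(y)|\,\mathbf 1_E\big]\le C\delta^{1+1/(d+2)},\qquad i=0,1. \tag{16}$$

On $E$, Proposition 2(a) and (15) give $\sup_{Q_0}|g^--g_0|\le C_4\delta$. Define the 1-Lipschitz function
$$F_y(t)=\min\{|t-g_0(y)|,\ C_4\delta\}.$$
On $E$, the average of $F_y(g^-(y))$ over $y\in Q_0$ equals $I(g^-)$. By Proposition 2 and (14), for large $n$ there is a deterministic $y\in Q_0$ with
$$\mathbb E_1F_y(g^-(y))-\mathbb E_0F_y(g^-(y))\ge c_3\delta/3.$$
Fix this $y$ and the corresponding $D$. By (14) and (16), the variable $Z=F_y(g_D(y))$ satisfies, for large $n$,
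$$\mathbb E_1Z-\mathbb E_0Z\ge c_3\delta/4. \tag{17}$$

The map $A(x)=y+(\tau+\delta)(x-x_0)/\rho_0$ takes $\Omega$ onto $D$. Let $\mathscr F_n$ consist of the functions
$$f_*=\tfrac12+\beta\,(g_0+Rr+e)\circ A \tag{18}$$
generated by the two priors. Their projections satisfy $g_*(x_0)=1/2+\beta g_D(y)$. They coincide on the neighborhood stated in Theorem 1, because $e$ is supported in $[2,3]^d$. They satisfy $|f_*-1/2|\le\Delta$ provided that $|e|\le1$, which we arrange next.

**Step 8.** *Show that the data cannot distinguish the priors.*

We have $|e|\le\bar e:=2\Lambda L\alpha$. Under either choice of mesh in Step 6, a sufficiently small $c_0$ ensures that
$$\bar e\le1,\qquad8nh^d\bar e^2\le L\exp(-5).$$
There are at most $h^{-d}\le n$ small cubes. By (12) and the binomial Chernoff bound, with probability tending to one each contains at most $8nh^d$ of the points $A(X_i)$.

Condition on such a design. Under either prior, the responses in different small cubes are independent. The remaining responses have a law that does not depend on the prior.

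Consider a small cube with $N$ observations, and let $\mathcal L_\theta$ be the likelihood ratio of coefficient $\theta$ to coefficient zero. Under coefficient zero,
$$\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]=\prod_{i=1}^N(1+\theta\theta'\zeta_i^2)\qquad\text{or}\qquad\exp\Big(\theta\theta'\sum_{i=1}^N\zeta_i^2\Big),$$
in the Bernoulli and Gaussian cases respectively. Here $\zeta_i$ is $\beta\alpha\psi_k(A(X_i))$ divided by the standard deviation of the response under coefficient zero. Since $\beta\le1/4$ and the Bernoulli means lie in $[1/4,3/4]$, we have $|\zeta_i|\le\alpha$.

Both expressions are power series in $\theta\theta'$ whose $k$th coefficient lies in $[0,(N\alpha^2)^k/k!]$. The first $L$ moments of the priors agree, so
$$\mathbb E\Big(\int\mathcal L_\theta\,d(\pi_1-\pi_0)(\theta)\Big)^2\le4\sum_{k>L}\frac{(N\bar e^2)^k}{k!}\le4\sum_{k>L}\exp(-4k)\le n^{-4}.$$
The total variation distance between the two mixtures in this cube is thus at most $n^{-2}$. Summing over the cubes shows that the total variation distance between the two mixture laws of the whole sample tends to zero.

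Given an estimator $T_n$, put $\hat Z=F_y((T_n-1/2)/\beta)$. Then $0\le\hat Z\le C_4\delta$, so $\mathbb E_1\hat Z-\mathbb E_0\hat Z=o(\delta)$, uniformly in $T_n$. By (17),
$$(\mathbb E_0+\mathbb E_1)|T_n-g_*(x_0)|\ \ge\ \beta\,(\mathbb E_0+\mathbb E_1)|\hat Z-Z|\ \ge\ \beta c_3\delta/4-o(\delta).$$
In view of (12), Theorem 1 follows. □

PROOF OF THEOREM 2. We use two published results. First, the $L^2$ bracketing entropy of $\mathscr C$ at precision $s$ is at most $Cs^{-d/2}$ (Gao and Wellner 2017).

Second, consider a class of functions bounded by 1, with $L^2(P)$ norms at most $b\le2$ and $L^2(P)$ bracketing entropy $H$. There is a universal constant $C$ such that, if $0<a\le b^2$ and
$$\sqrt n\,a\ge C\Big(b+\int_{a/C}^b\sqrt{H(s)}\,ds\Big),$$
then $\sup|(P_n-P)\varphi|\ge a$ has probability at most $C\exp(-na^2/(Cb^2))$. Here $P_n$ is the empirical measure. This is the bounded case of Theorem 5.11 of van de Geer (2000).

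For $g\in\mathscr C$, put $\varphi_g(x,y)=(y-g(x))^2-(y-g_*(x))^2$. Then $|\varphi_g|\le1$ and $|\varphi_g-\varphi_{g'}|\le2|g-g'|$. The projection inequality gives $P\varphi_g\ge\|g-g_*\|_{L^2(P)}^2$.

Suppose that $\|\hat g_n-g_*\|_{L^2(P)}\ge t$, where $0<t\le1$. By convexity of the sum of squares, some $g$ on the segment from $g_*$ to $\hat g_n$ has $\|g-g_*\|_{L^2(P)}=t$ and $P_n\varphi_g\le0$. For this $g$, $(P-P_n)\varphi_g\ge t^2$.

Apply the cited inequality with $a=t^2$ and $b=2t$. Its entropy condition holds when $t^2\ge C\epsilon_n$, or $t^2\ge C\epsilon_n\log n$ if $d=4$. The resulting tail bound is $C\exp(-cnt^2)$. Integration gives
$$\mathbb E\|\hat g_n-g_*\|_{L^2(P)}^2\le C\epsilon_n,$$
with the additional logarithm when $d=4$. Members of $\mathscr C$ are uniformly Lipschitz on $[-\rho,\rho]^d$, so (15) and Jensen's inequality complete the proof. □

PROOF OF THEOREM 3. The upper bound follows from (15) and the nonexpansiveness of $\Pi$ in $L^2$.

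For the lower bound, take $m=1$, and replace the priors by the deterministic choices $\theta_k\equiv0$ and $\theta_k\equiv1$. The first has $\xi=0$. The second has $\bar\theta=1$ and $\xi\le C_2$, for a suitable $C_2$ depending only on $d$. Steps 5 and 7 therefore apply as $\ell\to0$.

The two functions (18) differ by at most $\beta\Gamma\ell^2$. By (17), their projections differ at $x_0$ by at least $\beta c_3\delta/4\ge c\ell^{4/(d+2)}$. Take $\ell$ to be the largest power of 2 with $\beta\Gamma\ell^2\le t$. □

## 4. Extensions

We record two extensions of the lower bound, both for $d\ge2$.

**Extension 1:** *Designs with support $\mathbb R^d$.*

Lim and Glynn state their theorems for designs with full support. Let $X$ have a positive continuous density $p$ on $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$, and let the noise be independent and standard Gaussian. Take $k(x)=1+\|x\|$, and let $g_*$ be the $L^2(p)$ projection of $f_*$ onto the convex functions with $0\le g\le k$. Their Theorem 2 applies whenever $0\le f_*\le k$. For every $\rho>0$ there is a $c>0$ such that, for large $n$,
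$$\inf_{\tilde g_n}\ \sup_{0\le f_*\le k}\ \mathbb E\sup_{\|x\|\le\rho}|\tilde g_n(x)-g_*(x)|\ \ge\ c\,(\epsilon_n/\log n)^{1/(d+2)}.$$

To see this, replace (18) by
$$f_*=\tfrac12+\beta\big(g_0+(Rr+e)/p\big).$$
For small $\beta\le\min_Wp$, this function and both $1/2+\beta g_i$ lie between $0$ and $k$. The projection problem becomes that of Step 5, with $\int_D(g-g_0)^2$ replaced by $\int(g-g_0)^2p$. The density is bounded above and below on $W$, and $g_1=g_0$ outside $W$. Hence Proposition 2 holds with constants that also depend on $p$.

In Step 8, the bound on the number of observations in a small cube changes by a constant factor, which is absorbed by $c_0$. The mixtures therefore remain asymptotically indistinguishable. Step 7 is not needed. The functional $I$ is 1-Lipschitz for the sup norm on $Q_0$, so an estimate with uniform error below $\beta c_3\delta/4$ distinguishes case (b) from case (c). Under at least one prior, the error must therefore be at least $\beta c_3\delta/4$ with probability $1/2-o(1)$.

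**Extension 2:** *Other shape constraints.*

Steps 5 and 7 use only three properties of the feasible class. It is an $L^2$-closed convex set of convex functions, it contains $g_0$ and $g_1$, and it is preserved by restriction to a smaller cube. Theorem 1 therefore also holds when $g_*$ is the projection onto all square-integrable convex functions on $\Omega$. The range constraint is not the source of the difficulty.

Adding a fixed linear function with sufficiently large positive coefficients to $g_0$ and $g_1$ makes both nondecreasing, and changes none of the estimates apart from the choice of $\beta$. The upper bounds pass to closed convex subclasses of $\mathscr C$. Hence Theorems 1–3 remain true when $\mathscr C$ is replaced by the convex, coordinatewise nondecreasing functions from $\Omega$ to $[0,1]$.
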